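# Reconstructible Sparsity of Block-Sparse Tensors With Many Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the sparsity that a greedy algorithm can reconstruct grows with the number $n$ of tensor modes. The measurement matrices are fixed, the block support is random, and recovery is required for all values of the nonzero blocks. For tensor block orthogonal matching pursuit (T-BOMP), we prove that the threshold is $\min\{B/\alpha,\,B/\beta,\,B^{1-1/g}\}$, up to a factor polynomial in $n$. Here $B$ is the number of tensor blocks, and $g$ is the size of the smallest failing support. The quantities $\alpha$ and $\beta$ are products, over the modes, of a semidefinite program value and of a sum of squared block norms, respectively. Each of the three terms can be the decisive one. We also give conditions for the generalized algorithm T-GBOMP and for noisy measurements. Explicit examples show that the product of the block coherences can misjudge the threshold exponentially in either direction, and that a mixture of two matrices can outperform both.

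## I. Introduction

Mode-wise compression of an $n$-mode tensor $\mathcal X$ produces the measurements

$$\mathcal Y=\mathcal X\times_1\mathbf D_1\times_2\cdots\times_n\mathbf D_n+\mathcal N,\tag{1}$$

where $\mathbf D_t\in\mathbb C^{M_t\times b_td_t}$ has $b_t$ column blocks of length $d_t$, and $\mathcal N$ is noise. The tensor is $k$ block-sparse if $k$ of its $B=\prod_tb_t$ blocks are nonzero.

Lu, Wang, Gao, Chen and Poor [1] extended the exact recovery conditions (ERCs) of [2], [3] to this model. Their algorithm, T-GBOMP, selects $s$ blocks per iteration and is T-BOMP when $s=1$. They measure a matrix set by its mutual block coherence. For orthonormal blocks, the most favorable form of their reconstructible sparsity [1, Theorem 2] has order $1/\prod_t\mu_t$, where $\mu_t$ is the largest norm of a cross block of $\mathbf D_t^{\rm H}\mathbf D_t$. This suggests that each new mode multiplies the reconstructible sparsity by $1/\mu_t$.

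That level, however, comes from pairs of blocks whose indices differ in every mode. A support consisting only of such pairs has at most $\min_tb_t$ blocks. Nor can the worst-case sparsity grow with $n$, since a bad support of one matrix can be placed along one fiber; see [4], [5]. We therefore ask: *on a typical support, by what factor does a new mode multiply the reconstructible sparsity?*

Existing average-case results do not cover this question. The conditioning theorems of Tropp [6] and of Bajwa, Duarte and Calderbank [7] need vanishing coherence, whereas the coherence of $\bigotimes_t\mathbf D_t$ stays constant. Schnass [8] treats coherent dictionaries by sampling only supports without coherent pairs. Average-case analyses of greedy algorithms, such as [9], [10], use random coefficients. The recent guarantee [11] holds for all coefficients on a random support, but concerns basis pursuit with randomly subsampled unitary matrices. To our knowledge, no matching upper and lower bounds were known for our question, even with block length one.

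Our contributions are as follows.

1. We introduce two multiplicative coherence measures and determine the T-BOMP threshold up to a polynomial factor in $n$ (**Theorem 1**). Neither tightness nor block orthogonality is assumed.
2. We prove a recovery condition for T-GBOMP with any fixed $s$, accounting for the wrong blocks it selects (**Theorem 2**). We also construct tensors on which all $s$ initial selections are wrong (**Theorem 3**).
3. We obtain a bound in terms of block coherence alone, attained by equi-isoclinic matrices (**Corollary 1**). Section V shows that other matrices can do exponentially better.
4. We prove noisy recovery for orthonormal blocks throughout the achievable range, with constants independent of $n$ and $k$ (**Theorem 4**).

## II. Preliminaries

### A. Notations

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Tensor blocks are indexed by $\Omega=\prod_t\{1,\dots,b_t\}$ and have $\delta=\prod_td_t$ entries. The Hamming distance on $\Omega$ is $|x-y|$. Every ball of radius $\ell$ has the same size $V_\ell$.

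With $\mathbf D_{t[i]}$ denoting the $i$th block of $\mathbf D_t$, put

$$\mathbf A_x=\bigotimes_t\mathbf D_{t[x_t]},\qquad \mathbf K_{xy}=\mathbf A_x^\dagger\mathbf A_y=\bigotimes_t\mathbf D_{t[x_t]}^\dagger\mathbf D_{t[y_t]}.$$

Sets in the subscripts denote the corresponding block matrices. For a single matrix $\mathbf D$, we write $\mathbf K_{ij}=\mathbf D_{[i]}^\dagger\mathbf D_{[j]}$. The *score* of $y$ for a residual $\mathbf r$ is $e_y(\mathbf r)=\|\mathbf A_y^{\rm H}\mathbf r\|$.

For a block matrix $\mathbf Z$, let

$$\rho_*(\mathbf Z)=\max_y\max_{\|\mathbf u\|=1}\sum_x\|\mathbf Z_{xy}\mathbf u\|.$$

This is the operator norm induced by $\sum_x\|\mathbf v_x\|$, so it is submultiplicative. It never exceeds the block mixed norm $\rho_c(\mathbf Z)=\max_y\sum_x\|\mathbf Z_{xy}\|$ of [1], [3].

### B. Random-Support Model and Useful Definitions

The matrices in $\Upsilon=\{\mathbf D_1,\dots,\mathbf D_n\}$ come from a fixed finite family, with repetitions allowed. Each member has more columns than rows, has blocks of full column rank, and satisfies

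$$\mu_{\mathbf D}:=\max_{i\ne j}\|\mathbf K_{ij}\|<1.$$

The last condition is already necessary for T-BOMP to succeed on all single-block tensors. Let $\mu$ and $\bar b$ be the largest values of $\mu_{\mathbf D}$ and $b$ in the family. Then

$$\mathbf K_{xx}=\mathbf I,\qquad\|\mathbf K_{xy}\|\le\mu^{|x-y|},\qquad V_\ell\le(n\bar b)^\ell.\tag{2}$$

The support $\Xi$ is a uniformly random $k$-subset of $\Omega$, and $p=k/B$. Constants may depend on the family, but not on $n$, $k$ or $\Upsilon$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

**Definition 1** (Aligned and quadratic coherence). For a matrix with block length $d$, let

$$\alpha_{\mathbf D}=\max_j\ \max_{\mathbf U\in\mathbb C^{d\times d},\,\|\mathbf U\|_F=1}\ \sum_{i=1}^b\|\mathbf K_{ij}\mathbf U\|_F,\qquad\beta_{\mathbf D}=\max_j\sum_{i=1}^b\|\mathbf K_{ij}\|^2.\tag{3}$$

For the matrix set, let $\alpha=\prod_t\alpha_{\mathbf D_t}$ and $\beta=\prod_t\beta_{\mathbf D_t}$.

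For each $j$, the inner maximum is a semidefinite program. It maximizes $\sum_iw_i$ subject to $w_i^2\le\operatorname{tr}(\mathbf K_{ij}\mathbf P\mathbf K_{ij}^{\rm H})$, $\mathbf P\succeq0$ and $\operatorname{tr}\mathbf P=1$.

For unit columns and $d=1$, $\alpha_{\mathbf D}-1$ is the full cumulative coherence of [2], and $\beta_{\mathbf D}\le\alpha_{\mathbf D}$. For orthonormal blocks, $(\beta_{\mathbf D}-1)/(b-1)$ is the square of the quadratic-mean block coherence, which enters a sufficient condition for conditioning in [7].

**Definition 2** (Recovery ratio). Suppose $\mathbf A_T$ has full column rank, or equivalently that $\mathbf K_{TT}$ is invertible. For $y\notin T$, let

$$\Gamma(T,y)=\rho_*(\mathbf C),\qquad\mathbf C=\mathbf A_T^\dagger\mathbf A_y=\mathbf K_{TT}^{-1}\mathbf K_{Ty}.$$

The set $T$ *satisfies the ERC* if $\mathbf A_T$ has full column rank and $\Gamma(T,y)<1$ for all $y\notin T$.

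For $\mathbf r\in\operatorname{span}(\mathbf A_T)$, we have

$$\mathbf A_y^{\rm H}\mathbf r=\sum_{x\in T}\mathbf C_x^{\rm H}\mathbf A_x^{\rm H}\mathbf r.\tag{4}$$

The vectors $\mathbf A_x^{\rm H}\mathbf r$, $x\in T$, can be prescribed freely. Hence

$$\Gamma(T,y)=\max_{\mathbf 0\ne\mathbf r\in\operatorname{span}(\mathbf A_T)}\frac{e_y(\mathbf r)}{\max_{x\in T}e_x(\mathbf r)}.\tag{5}$$

**Definition 3** (Critical size). The critical size $g$ is the least size of a subset of $\Omega$ that violates the ERC.

The blocks along a full fiber are linearly dependent, so $2\le g\le\min_tb_t$.

## III. Useful Lemmas and the Recovery Algorithm

### A. Some Useful Lemmas

The first lemma gives a dual certificate for $\alpha$. Such weights are familiar from Pietsch–Grothendieck factorization; see [12].

**Lemma 1.** For every $y\in\Omega$, there are weights $w_x$, defined whenever $\mathbf K_{xy}\ne\mathbf 0$, such that

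$$0<w_x\le\|\mathbf K_{xy}\|,\qquad\sum_xw_x\le\alpha,\qquad\sum_x\frac{\mathbf K_{xy}^{\rm H}\mathbf K_{xy}}{w_x}\preceq\alpha\mathbf I.$$

*Proof:* See Appendix A.

We use the matrix Bernstein inequality [13, Theorem 1.6]. It remains valid for sampling without replacement by [14].

**Lemma 2** ([13], [14]). Let $\mathbf Y_x$, $x\in\Omega$, be fixed $m_1\times m_2$ matrices with $\|\mathbf Y_x\|\le R$. Let $\sigma^2\ge p\max\{\|\sum_x\mathbf Y_x\mathbf Y_x^{\rm H}\|,\|\sum_x\mathbf Y_x^{\rm H}\mathbf Y_x\|\}$. Then

$$\mathbb P\Big(\Big\|\sum_{x\in\Xi}\mathbf Y_x-p\sum_{x\in\Omega}\mathbf Y_x\Big\|\ge\tau\Big)\le(m_1+m_2)\exp\Big(\frac{-\tau^2}{2\sigma^2+4R\tau/3}\Big).$$

All our dimensions are $e^{O(n)}$. The deviation is therefore $O(\sqrt n\,\sigma+nR)$ w.h.p., simultaneously for $B$ such sums.

The next lemma is the main estimate. It controls the interference from distant blocks in every direction, although the block dimension may be exponential in $n$.

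**Lemma 3.** Fix $\ell\ge0$, and let $\Xi^+$ be the set of points within distance $\ell$ of $\Xi$. There are a constant $C$ and a radius $L=O(\log n)$ such that, if $p\max\{\alpha,\beta\}\le n^{-C}$, then w.h.p.

$$\phi:=\max_{y\in\Omega}\max_{\|\mathbf u\|=1}\sum_{x\in\Xi^+,\ |x-y|>L}\|\mathbf K_{xy}\mathbf u\|=O(1/n).$$

*Proof:* See Appendix B.

Nearby blocks are handled deterministically.

**Lemma 4.** For each integer $h$, there are constants $\epsilon_0\in(0,1)$, $C_0$ and $L_0$ with the following property. Suppose $|T|\le h$, and no $g$ points of $T$ have diameter at most $L_0$. Then $\mathbf K_{TT}$ is invertible, and for all $y\notin T$,

$$\rho_*(\mathbf K_{TT}^{-1})\le C_0,\qquad\Gamma(T,y)\le1-\epsilon_0.\tag{6}$$

Moreover, $\mathbf C=\mathbf K_{TT}^{-1}\mathbf K_{Ty}$ satisfies, for every integer $a\ge1$ and unit vector $\mathbf u$,

$$\sum_{x\in T,\ |x-y|>(h+1)a}\|\mathbf C_x\mathbf u\|\le2C_0h\mu^a.\tag{7}$$

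*Proof:* See Appendix C.

### B. T-GBOMP and Its Relation With the ERC

T-GBOMP [1] starts with $\mathbf r=\operatorname{vec}(\mathcal Y)$ and $W=\emptyset$. It repeats the following steps until $\mathbf r=\mathbf 0$ or $k$ iterations have been made.

1. Add to $W$ the $s$ indices with the largest scores.
2. Fit $\operatorname{vec}(\mathcal Y)$ by least squares on $\mathbf A_W$, and let $\mathbf r$ be the residual.

It returns the $k$ largest blocks of the last fit.

**Definition 4.** A support $\Xi$ is *$s$-reconstructible* if the following holds without noise, for every tensor supported in $\Xi$ and every way of breaking ties: each iteration selects a new index of $\Xi$, and the output is exact.

As in [2], a support is 1-reconstructible if and only if it satisfies the ERC. Indeed, under the ERC, (5) keeps all selections in $\Xi$, and previously selected indices have score zero. Conversely, rank deficiency prevents recovery. If $\Gamma(\Xi,y)\ge1$, a maximizer in (5) permits a wrong first selection.

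Thus $g-1$ is the worst-case reconstructible sparsity of T-BOMP. By Lemma 4, a smallest failing set varies in only a bounded number of modes. The next proposition estimates its size. The lower bound is the classical argument of [2], [3]. The upper bound adapts to blocks the star configuration used for continuous dictionaries in [15].

**Proposition 1.** Let $\mu_\Upsilon=\max_t\mu_{\mathbf D_t}$. Then $(2g-1)\mu_\Upsilon\ge1$. If all blocks are orthonormal, and at least $\lceil1/\mu_\Upsilon\rceil+1$ modes attain $\mu_\Upsilon$, then $g\le\lceil1/\mu_\Upsilon\rceil+1$.

*Proof:* See Appendix D.

## IV. Main Results

We first treat noiseless measurements and then add noise. Throughout this section,

$$k_s^\star=\min\Big\{\frac B\alpha,\ \frac B\beta,\ B^{1-1/\lceil g/s\rceil}\Big\}.\tag{8}$$

### A. Noiseless Recovery Conditions

**Theorem 1.** There is a constant $C$ such that

$$\mathbb P(\Xi\text{ is 1-reconstructible})\longrightarrow\begin{cases}1,&k\le n^{-C}k_1^\star,\\0,&k\ge n^{C}k_1^\star.\end{cases}$$

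*Proof:* See Appendix G.

If one matrix $\mathbf D$ is used in every mode, then $g$ is nonincreasing in $n$ and hence eventually constant. The exact growth factor per mode is then

$$\kappa(\mathbf D)=\frac b{\max\{\alpha_{\mathbf D},\ \beta_{\mathbf D},\ b^{1/g}\}}.\tag{9}$$

*Remark 1.* The three terms describe three ways for a wrong block to win. Many support blocks can contribute to its score in phase, which gives $\alpha$. Each support block can use its own most harmful direction, with the contributions adding in energy, which gives $\beta$. Finally, the support can contain a copy of a smallest failing set. Theorem 1 shows that no other mechanism affects the growth factor.

The next two theorems supply the main parts of the proof and extend them to multiple selections.

**Theorem 2.** Fix $s\ge1$. If $s\ge2$, assume that deleting any one block from a matrix in the family leaves its column span unchanged. There is a constant $C$, depending also on $s$, such that $\Xi$ is $s$-reconstructible w.h.p. whenever $k\le n^{-C}k_s^\star$.

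*Proof:* See Appendix E.

**Theorem 3.** There is a constant $C$ with the following property. Suppose $\log s=o(n)$ and

$$(ns)^C\frac B{\max\{\alpha,\beta\}}\le k\le\prod_t\frac{M_t}{d_t}.\tag{10}$$

Then w.h.p. there is a tensor with support exactly $\Xi$ for which all $s$ indices selected in the first iteration lie outside $\Xi$.

*Proof:* See Appendix F.

*Remark 2.* Above the upper limit in (10), $\mathbf A_\Xi$ has more columns than rows. Theorems 2 and 3 therefore match for fixed $s$ whenever one of the first two terms attains the minimum in (8).

Two questions remain open for $s\ge2$. We do not determine the threshold when the third term is strictly smallest. We also do not exclude eventual recovery after an iteration with no correct selection. For $s=1$, the output in Theorem 3 is necessarily wrong.

**Corollary 1.** Every matrix in the model satisfies

$$\kappa(\mathbf D)\ge\frac b{1+(b-1)\mu_{\mathbf D}}.\tag{11}$$

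Equality holds if $\mathbf K_{ij}^{\rm H}\mathbf K_{ij}=\mu_{\mathbf D}^2\mathbf I$ for all $i\ne j$. This includes equiangular frames and equi-isoclinic orthonormal blocks.

*Proof:* See Appendix H.

*Remark 3.* The right side of (11) is strictly smaller than $1/\mu_{\mathbf D}$. In the equality case, almost every support of size $\mu_{\mathbf D}^{-n}$ therefore violates the ERC. The loss comes from the modes in which two random indices agree.

### B. Noisy Recovery Conditions

**Theorem 4.** Assume orthonormal blocks. There are constants $C,C'$ such that, if $k\le n^{-C}k_1^\star$, the following holds w.h.p., simultaneously for all tensors with support $\Xi$ and all noise tensors. Put $\nu=\max_ye_y(\operatorname{vec}(\mathcal N))$. If

$$\min_{x\in\Xi}\|\mathcal X_{[x]}\|_F>C'\nu,\tag{12}$$

then T-BOMP selects exactly $\Xi$, and

$$\max_x\|\hat{\mathcal X}_{[x]}-\mathcal X_{[x]}\|_F\le C'\nu.$$

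In addition, $\|\mathbf A_\Xi\|\le C'$.

*Proof:* See Appendix I.

*Remark 4.* As in [1], let ${\rm SNR}=\|\mathcal Y-\mathcal N\|_F^2/\|\mathcal N\|_F^2$ and ${\rm MAR}_*=\sqrt k\min_{x\in\Xi}\|\mathcal X_{[x]}\|_F/\|\mathcal X\|_F$. Since $\nu\le\|\mathcal N\|_F$, condition (12) follows from ${\rm SNR}>C'^4k/{\rm MAR}_*^2$. The many-mode condition in [1, Remark 7] has order $k^2/{\rm MAR}_*^2$.

## V. Numerical Examples

We evaluate (9) in closed form for three matrices with orthonormal blocks. A *triangle* means three unit vectors in a plane with pairwise inner products $-1/2$.

**Equiangular matrix.** Take the 28 equiangular lines in $\mathbb R^7$, with $d=1$ and $\mu_{\mathbf D}=1/3$. Then $\alpha_{\mathbf D}=10$ and $\beta_{\mathbf D}=4$.

**Steiner matrix.** Take a Steiner triple system on 13 points. Give its 26 triples mutually orthogonal planes, and label a triangle in each plane by the points of that triple. Block $i$ consists of the six vectors labeled $i$. This incidence construction resembles that of [16] and gives a $52\times78$ matrix.

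For $i\ne j$, $\mathbf K_{ij}^{\rm H}\mathbf K_{ij}$ is one quarter of a coordinate projector. For fixed $j$, each of the six coordinates occurs twice. Hence $\alpha_{\mathbf D}=1+\sqrt6$ and $\beta_{\mathbf D}=4$.

**Two triangles.** Take two triangles in orthogonal planes, with $d=1$. Then $\alpha_{\mathbf D}=2$ and $\beta_{\mathbf D}=3/2$.

In the last two examples $g=2$, because the vectors of a triangle sum to zero. The bold entry in each row is $\kappa(\mathbf D)$.

| Matrix | $b$ | $1/\mu_{\mathbf D}$ | $b/\alpha_{\mathbf D}$ | $b/\beta_{\mathbf D}$ | $b^{1-1/g}$ |
|---|---|---|---|---|---|
| Equiangular | 28 | 3 | **2.80** | 7 | $\ge5.29$ |
| Steiner | 13 | 2 | 3.77 | **3.25** | 3.61 |
| Two triangles | 6 | 2 | 3 | 4 | **2.45** |

Each term is thus needed, and $1/\mu_{\mathbf D}$ can err in either direction.

Even the complete table of cross-block norms does not determine the threshold. Consider the $13\times13$ Hermitian matrix with unit diagonal and all upper entries $e^{\mathrm i\vartheta}/2$. Its least eigenvalue is $1/2$ at $\vartheta=0$ and $-5$ at $\vartheta=\pi$. For some $\vartheta$, it is therefore the Gram matrix of an overcomplete frame $\mathbf F$. Both $\mathbf F\otimes\mathbf I_6$ and the Steiner matrix have 13 blocks of length six, with every cross-block norm equal to $1/2$. Their growth factors are $13/7$ and $13/4$, respectively.

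Finally, use the Steiner matrix in three quarters of the modes and the equiangular matrix in the rest. For $s=1$, the three terms of (8) grow per mode by approximately $3.50$, $3.94$ and $3.97$. The growth factor is thus $3.50$, which exceeds both $3.25$ and $2.80$. Replacing some matrices by an individually worse one gives an exponential gain.

## VI. Conclusions

We have determined the growth rate, in the number of modes, of the sparsity that T-BOMP reconstructs for all coefficients on a typical support. It is governed by two multiplicative coherence measures and by the smallest failing support. The same two measures govern correct selection in T-GBOMP, and recovery with orthonormal blocks is stable below the T-BOMP threshold. Since the threshold is a minimum of products, a matrix set should be designed jointly across its modes.

## Appendix

### A. Proof of Lemma 1

Consider one matrix and one index $j$. Put $\mathbf E_i=\mathbf K_{ij}^{\rm H}\mathbf K_{ij}$, and discard the indices with $\mathbf E_i=\mathbf 0$. Let $\mathbf P$ maximize

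$$f(\mathbf P)=\sum_i\sqrt{\operatorname{tr}(\mathbf E_i\mathbf P)}$$

over $\mathbf P\succeq0$ with trace one. Writing $\mathbf P=\mathbf U\mathbf U^{\rm H}$ shows that $f(\mathbf P)\le\alpha_{\mathbf D}$. Set $w_i=\sqrt{\operatorname{tr}(\mathbf E_i\mathbf P)}\le\|\mathbf K_{ij}\|$.

If $w_i=0$, then for small $\epsilon>0$,

$$f\big((1-\epsilon)\mathbf P+\epsilon\mathbf I/d\big)\ge\sqrt{1-\epsilon}\,f(\mathbf P)+\sqrt{\epsilon\operatorname{tr}(\mathbf E_i)/d}>f(\mathbf P).$$

Hence all weights are positive. The derivative of $f$ from $\mathbf P$ toward $\mathbf u\mathbf u^{\rm H}$ is nonpositive for every unit $\mathbf u$. This gives

$$\sum_i\mathbf u^{\rm H}\mathbf E_i\mathbf u/w_i\le\sum_iw_i\le\alpha_{\mathbf D}.$$

Apply this in mode $t$ with $j=y_t$, and multiply the weights. The three assertions follow by taking Kronecker products. ∎

### B. Proof of Lemma 3

Set $\theta=n^2V_\ell$, and let $L$ be the least integer with $\mu^L\le1/\theta$. Fix $y$. For $|x-y|>L$ and $\mathbf K_{xy}\ne\mathbf 0$, enlarge the weights of Lemma 1 by setting

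$$v_x=w_x+\theta\|\mathbf K_{xy}\|^2,\qquad\mathbf Q_x=v_x\mathbf I+\mathbf K_{xy}^{\rm H}\mathbf K_{xy}/v_x.$$

For other $x$, set $\mathbf Q_x=\mathbf 0$. The arithmetic–geometric mean inequality gives $2\|\mathbf K_{xy}\mathbf u\|\le\mathbf u^{\rm H}\mathbf Q_x\mathbf u$ whenever $|x-y|>L$ and $\|\mathbf u\|=1$. By (2) and Lemma 1,

$$\|\mathbf Q_x\|\le\mu^L+\theta\mu^{2L}+\theta^{-1}\le3/\theta,\qquad\sum_x\mathbf Q_x\preceq(2\alpha+\theta\beta)\mathbf I.$$

Put $\mathbf Y_z=\sum_{|x-z|\le\ell}\mathbf Q_x$. These matrices are positive semidefinite, with norm at most $R=3/n^2$. For a sufficiently large $C$,

$$p\Big\|\sum_z\mathbf Y_z\Big\|\le pV_\ell(2\alpha+\theta\beta)\le1/n.$$

Since $\mathbf Y_z^2\preceq R\mathbf Y_z$, Lemma 2 applies with $\sigma^2=3/n^3$. Thus w.h.p. $\|\sum_{z\in\Xi}\mathbf Y_z\|=O(1/n)$ for all $y$. The conclusion follows from $\sum_{x\in\Xi^+}\mathbf Q_x\preceq\sum_{z\in\Xi}\mathbf Y_z$. ∎

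### C. Proof of Lemma 4

We begin with a finiteness observation. A set of bounded size and bounded diameter varies in a bounded number of modes. After the tensor factors are reordered, its blocks have the form $\mathbf K'_{xy}\otimes\mathbf I$, where $\mathbf K'$ ranges over a finite collection.

Reshape a vector $\mathbf u$ into a matrix $\mathbf U$. Then $\|(\mathbf Z_{xy}\otimes\mathbf I)\mathbf u\|=\|\mathbf Z_{xy}\mathbf U\|_F$ depends only on $\mathbf U\mathbf U^{\rm H}$. Hence $\rho_*(\mathbf Z\otimes\mathbf I)$ is constant once the identity factor is large enough. On such sets, the two quantities in (6) therefore take only finitely many values.

Suppose now that invertibility or (6) fails with $1/\epsilon_0=C_0=L_0=j$, for every $j\ge2$. Choose counterexamples $(\Upsilon,T,y)$. Pass to a subsequence on which $g$ and $|T|$ are constant, and each distance in $T\cup\{y\}$ is constant or tends to infinity.

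Bounded distance partitions $T$ into classes. Let $T_0$ be the class at bounded distance from $y$, which may be empty. Each class has fewer than $g$ points and so satisfies the ERC. By the finiteness observation, the inverses of the class matrices are bounded, and $\Gamma(T_0,y)$ stays below a constant smaller than one.

By (2), the blocks between different classes tend to zero. So do the blocks $\mathbf K_{xy}$ with $x\notin T_0$. Consequently, $\mathbf K_{TT}^{-1}$ eventually exists and is bounded, and $\Gamma(T,y)=\Gamma(T_0,y)+o(1)$. This contradiction proves (6).

For (7), one of the $h+1$ shells $\{x:(i-1)a<|x-y|\le ia\}$, $1\le i\le h+1$, misses $T$. It splits $T$ into an inner part $T'$ and an outer part $T''$. Every point of $T''$ is farther than $a$ from $T'\cup\{y\}$, and

$$\mathbf C_{T''}=\mathbf K_{T''T''}^{-1}\big(\mathbf K_{T''y}-\mathbf K_{T''T'}\mathbf C_{T'}\big).$$

Applying (6) to $T''$ and to $T$ gives $\rho_*(\mathbf C_{T''})\le2C_0h\mu^a$. All indices in (7) belong to $T''$. ∎

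### D. Proof of Proposition 1

Suppose $|T|=q$ and $(2q-1)\mu_\Upsilon<1$. Then $\rho_*(\mathbf K_{TT}-\mathbf I)\le(q-1)\mu_\Upsilon$, and a Neumann series gives

$$\Gamma(T,y)\le\frac{q\mu_\Upsilon}{1-(q-1)\mu_\Upsilon}<1.$$

For the upper bound, take $q=\lceil1/\mu_\Upsilon\rceil+1$ modes attaining $\mu_\Upsilon$. In each, choose $i\ne j$ and unit vectors with $\mathbf K_{ij}\mathbf u=\mu_\Upsilon\mathbf v$ and $\mathbf K_{ji}\mathbf v=\mu_\Upsilon\mathbf u$. In every other mode, choose any index $j$ and unit vector $\mathbf u$.

Let $y$ consist of the indices $j$. For each chosen mode $t$, obtain $x^t$ from $y$ by changing $j$ to $i$ in that mode. Give $x^t$ the product coefficient with factor $\mathbf v$ in mode $t$ and factors $\mathbf u$ elsewhere.

The score of $y$ is $q\mu_\Upsilon$, and each $x^t$ has score $1+(q-1)\mu_\Upsilon^2$. The difference is $(1-\mu_\Upsilon)((q-1)\mu_\Upsilon-1)\ge0$. These $q$ points violate the ERC. ∎

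### E. Proof of Theorem 2

*a) Every selected score is comparable with the largest.* Let $e^*=\max_ye_y$. We claim that every selected index has score at least $c_1e^*$, for a constant $c_1\in(0,1]$. This is immediate for $s=1$.

For $s\ge2$, the span assumption gives $\mathbf D_{[i]}=\sum_{j\ne i}\mathbf D_{[j]}\mathbf H_{ji}$ with fixed matrices $\mathbf H_{ji}$. Apply this identity in each mode to an index of score $e^*$. Each mode yields a neighbor with score at least $c_1e^*$. These $n\ge s$ neighbors are distinct, which proves the claim.

*b) The random event.* Put $q=\lceil g/s\rceil$ and $h=\bar b+s$, so that $s(q-1)<g$ and $sq\le h$. Take $\epsilon_0,C_0,L_0$ from Lemma 4. Choose $a$ with $2C_0h\mu^a\le c_1\epsilon_0/4$. Set $\ell=(h+1)a$, and take $L$ from Lemma 3.

For large $C$, the following hold w.h.p.:

1. $\phi=O(1/n)$.
2. No ball of radius $L_0+\ell$ contains $q$ points of $\Xi$.
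3. No ball of radius $(h+1)L+\ell$ contains $q+1$ points of $\Xi$.

The first is Lemma 3. Since $p\le n^{-C}B^{-1/q}$, the other two fail with probabilities at most

$$B(pV_{L_0+\ell})^q=o(1),\qquad B(pV_{(h+1)L+\ell})^{q+1}\le B^{-1/q}e^{O(\log^2n)}=o(1).$$

The rest of the proof is deterministic.

*c) Enlarged supports.* Call $U\supseteq\Xi$ an *enlargement* if there is a map $\pi:U\to\Xi$ with $|x-\pi(x)|\le\ell$ and with all fibers of size at most $s$. Then $U\subseteq\Xi^+$. By property 2, no $g$ points of $U$ have diameter at most $L_0$. By property 3, a ball of radius $(h+1)L$ contains at most $h$ points of $U$.

Fix $y\notin U$, and join two points of $U\cup\{y\}$ when their distance is at most $L$. Each component contains at most $h$ points of $U$. Otherwise, a connected subset with $h+1$ such points would fit in a ball of radius $(h+1)L$.

The components partition $U$. Let $T$ be the part joined to $y$, and let $\mathbf K^0$ be the block-diagonal part of $\mathbf K_{UU}$ for this partition. Lemma 4 gives $\rho_*((\mathbf K^0)^{-1})\le C_0$, while $\rho_*(\mathbf K_{UU}-\mathbf K^0)\le\phi$. For large $n$, $\mathbf K_{UU}$ is therefore invertible, with

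$$\rho_*(\mathbf K_{UU}^{-1})\le2C_0,\qquad\rho_*(\mathbf K_{UU})\le h+1.\tag{13}$$

Extend $\mathbf K_{TT}^{-1}\mathbf K_{Ty}$ by zeros to a block column $\mathbf C^0$ on $U$. Since $\rho_*(\mathbf C^0)\le1$, we have $\rho_*(\mathbf K_{Uy}-\mathbf K_{UU}\mathbf C^0)\le2\phi$. Hence

$$\rho_*(\mathbf K_{UU}^{-1}\mathbf K_{Uy}-\mathbf C^0)\le4C_0\phi\le c_1\epsilon_0/4.$$

Combine this with (4), (6) and (7). For every residual in $\operatorname{span}(\mathbf A_U)$,

$$e_y\le(1-\epsilon_0)\max_{x\in U,\ |x-y|\le\ell}e_x+\frac{c_1\epsilon_0}2\max_{x\in U}e_x,\tag{14}$$

where an empty maximum is zero. In particular, $\Gamma(U,y)\le1-\epsilon_0/2$.

*d) Induction on the iterations.* We show that each wrong index is within distance $\ell$ of an index of $\Xi$ selected in the same iteration. If this has held so far, then $U=\Xi\cup W$ is an enlargement, and the residual lies in $\operatorname{span}(\mathbf A_U)$.

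Suppose the residual is nonzero. Indices in $W$ have score zero, so by part a) all selections are new. If a selected $y$ lies outside $\Xi$, it thus lies outside $U$. Since $e_y\ge c_1e^*$, (14) gives

$$(1-\epsilon_0/2)e_y\le(1-\epsilon_0)\max_{x\in U,\ |x-y|\le\ell}e_x.$$

Some $x\in U$ within distance $\ell$ of $y$ therefore has $e_x>e_y$. It belongs to $U\setminus W\subseteq\Xi$ and is selected together with $y$. This completes the induction and shows that every iteration selects a new index of $\Xi$.

The residual consequently vanishes within $k$ iterations. By (13), $\mathbf A_{\Xi\cup W}$ has full column rank, so the fit and the output equal $\mathcal X$. ∎

### F. Proof of Theorem 3

Let $\gamma=\max\{\alpha,\beta\}$. In the *aligned case* $\alpha\ge\beta$, put $\gamma_t=\alpha_{\mathbf D_t}$. In the *quadratic case* $\beta>\alpha$, put $\gamma_t=\beta_{\mathbf D_t}$. Set

$$n_0=\lceil\log_2s\rceil,\qquad\epsilon=C_1\log(ns)/n=o(1),$$

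where $C_1$ is chosen below.

*a) Construction in one mode.* We choose matrices $\mathbf Z_i$ and define

$$\mathbf a_{il}=\begin{cases}\operatorname{vec}(\mathbf K_{il}^{\rm H}\mathbf Z_i)&\text{in the aligned case},\\\|\mathbf K_{il}^{\rm H}\mathbf Z_i\|_F^2&\text{in the quadratic case},\end{cases}\qquad\mathbf f_l=\sum_i\mathbf a_{il}.$$

For $t>n_0$, let $j=j_t$ attain $\gamma_t$ in (3), and put

$$c_i=(1-\epsilon)/\gamma_t+\epsilon\mathbb 1_{\{i=j\}}.$$

In the aligned case, take a maximizer $\mathbf U$ and set $\mathbf Z_i=c_i\mathbf K_{ij}\mathbf U/\|\mathbf K_{ij}\mathbf U\|_F$, with $0/0=0$. For every $\mathbf U'$ of unit Frobenius norm,

$$|\langle\operatorname{vec}\mathbf U',\mathbf f_l\rangle|\le\sum_ic_i\|\mathbf K_{il}\mathbf U'\|_F\le1-\epsilon+\epsilon\|\mathbf K_{jl}\|.$$

Equality holds throughout when $l=j$ and $\mathbf U'=\mathbf U$.

In the quadratic case, set $\mathbf Z_i=\sqrt{c_i}\,\mathbf v_i$, where $\mathbf v_i$ is a unit vector with $\|\mathbf K_{ij}^{\rm H}\mathbf v_i\|=\|\mathbf K_{ij}\|$. Then $\mathbf f_l\le1-\epsilon+\epsilon\|\mathbf K_{jl}\|^2$, with equality at $l=j$.

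Both cases give

$$\|\mathbf f_j\|=1,\quad\|\mathbf f_l\|\le1-\epsilon(1-\mu)\ \ (l\ne j),\quad\|\mathbf a_{il}\|\le\frac{1+\epsilon\bar b}{\gamma_t}\|\mathbf K_{il}\|.\tag{15}$$

For $t\le n_0$, take $\mathbf Z_1=\mathbf Z_2=\mathbf v/(1-\mu)$ for any unit vector $\mathbf v$, and let the other $\mathbf Z_i$ vanish. In both cases $\|\mathbf f_1\|,\|\mathbf f_2\|\ge1$. Also $\|\mathbf f_l\|\le C_2$ and $\|\mathbf a_{il}\|\le C_2\|\mathbf K_{il}\|/\gamma_t$, for a constant $C_2$.

*b) Separation of the means.* Form $\mathbf Z_x$, $\mathbf a_{xy}$ and $\mathbf f_y=\sum_x\mathbf a_{xy}$ by taking Kronecker products. Let $\Psi$ consist of $s$ points of $\{1,2\}^{n_0}\times\{(j_t)_{t>n_0}\}$. Then $\|\mathbf f_y\|\ge1$ on $\Psi$.

Every matrix is overcomplete, so (10) implies $p\le e^{-cn}$ for a constant $c>0$. Choose a constant $\eta>0$ so small that $V_{\lceil\eta n\rceil+n_0}\le e^{cn/2}$ for large $n$. Then w.h.p. every $x\in\Xi$ has $x_t\ne j_t$ in at least $\eta n$ modes $t>n_0$. In particular, $\Psi\cap\Xi=\emptyset$.

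By (15), a sufficiently large $C_1$ gives

$$\|\mathbf f_x\|\le C_2^{n_0}e^{-\epsilon(1-\mu)\eta n}\le(ns)^{-5}\qquad(x\in\Xi).$$

*c) Sampling.* With $H=C_2^{n_0}e^{\epsilon\bar bn}=(ns)^{O(1)}$, we have

$$\|\mathbf a_{xy}\|\le\frac H\gamma\|\mathbf K_{xy}\|,\qquad\sum_x\|\mathbf a_{xy}\|^2\le\frac{H^2\beta}{\gamma^2}\le\frac{H^2}\gamma.$$

Let $\mathbf h_y=\sum_{x\in\Xi}\mathbf a_{xy}$. By Lemma 2, w.h.p. every $y\in\Omega$ satisfies

$$\|\mathbf h_y-p\mathbf f_y\|\le pH\cdot O\Big(\sqrt{\frac n{p\gamma}}+\frac n{p\gamma}\Big)\le p(ns)^{-5}.$$

The last step uses $p\gamma\ge(ns)^C$ with $C$ large. Thus $\mathbf h_y\ne\mathbf 0$ on $\Psi$, and for large $n$,

$$\min_{y\in\Psi}\|\mathbf h_y\|\ge(ns)^4\max_{x\in\Xi}\|\mathbf h_x\|.\tag{16}$$

*d) Producing a tensor.* Fix such a support. We use Gaussian rounding, as in the analysis of semidefinite relaxations [17]. Let $\mathbf g_x$, $x\in\Xi$, be standard complex Gaussian vectors. They are all equal in the aligned case and independent in the quadratic case. Set

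$$\mathbf r=\sum_{x\in\Xi}\mathbf A_x(\mathbf A_x^{\rm H}\mathbf A_x)^{-1}\mathbf Z_x\mathbf g_x.$$

Then $\mathbf A_y^{\rm H}\mathbf r=\sum_{x\in\Xi}\mathbf K_{xy}^{\rm H}\mathbf Z_x\mathbf g_x$. Its second moment $m_y^2=\mathbb Ee_y^2$ equals $\|\mathbf h_y\|^2$ in the aligned case and $\|\mathbf h_y\|$ in the quadratic case. By (16), $m_y\ge(ns)^2m_x$ for all $y\in\Psi$ and $x\in\Xi$.

If $m_y>0$, then $Q=e_y^2/m_y^2$ is a convex combination of independent exponential variables of mean one. Hence $\mathbb Ee^{Q/2}\le2$ and $\mathbb Ee^{-4sQ}\le1/(1+4s)$. Markov's inequality gives

$$\mathbb P(e_y>nm_y)\le2e^{-n^2/2},\qquad\mathbb P\Big(e_y\le\frac{m_y}{2\sqrt s}\Big)\le\frac e{4s}.$$

Since $2Be^{-n^2/2}+e/4<1$ for large $n$, some realization has

$$e_y>\frac{m_y}{2\sqrt s}\ge nm_x\ge e_x\qquad(y\in\Psi,\ x\in\Xi).$$

No index of $\Xi$ is then among the $s$ largest scores. The inequalities $e_y>e_x$ survive a small perturbation that makes every block on $\Xi$ nonzero. ∎

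### G. Proof of Theorem 1

The positive part is Theorem 2. Suppose $k\ge n^Ck_1^\star$. If $k>\prod_tM_t/d_t$, then $\mathbf A_\Xi$ is rank deficient. Otherwise $p\le e^{-cn}$, and Theorem 3 settles the case $p\max\{\alpha,\beta\}\ge n^C$. In the remaining case, $Bp^g\to\infty$.

Let $T$ be a set of size $g$ that violates the ERC. By Lemma 4 with $h=\bar b$, its diameter is bounded.

Suppose first that $\mathbf K_{TT}$ is invertible. Its inverse is bounded, by the finiteness observation in Appendix C. By (2), there is a constant $L_1$ such that $\Gamma(T,x)<1$ whenever $x$ is farther than $L_1$ from $T$. A point $y\notin T$ with $\Gamma(T,y)\ge1$ is therefore within distance $L_1$ of $T$.

The points of $T\cup\{y\}$ agree outside a bounded set of modes. Varying their common coordinates gives $\Theta(B)$ disjoint copies $(T_z,y_z)$. Since $\mathbf K_{ii}=\mathbf I$, all copies have the same matrices $\mathbf K_{TT}$ and $\mathbf K_{Ty}$, and the same $L_1$ works for each.

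The number of copies with $T_z\subseteq\Xi$ has mean $\Lambda=\Theta(Bp^g)\to\infty$. These events are pairwise negatively correlated. By Chebyshev's inequality, at least $\Lambda/2$ of them occur w.h.p.

The expected number of these copies with another support point within distance $L_1$ is at most $\Lambda gV_{L_1}p=o(\Lambda)$. Hence w.h.p. some copy has no such point, and in particular $y_z\notin\Xi$.

By (5), some residual in $\operatorname{span}(\mathbf A_{T_z})$ has largest score one on $T_z$ and score at least one at $y_z$. Its scores on $\Xi\setminus T_z$ are below one. Thus $\Xi$ violates the ERC.

If $\mathbf K_{TT}$ is singular, the same count shows that w.h.p. $\Xi$ contains a copy of $T$. Then $\mathbf A_\Xi$ is rank deficient. ∎

### H. Proof of Corollary 1

Put $a=(b-1)\mu_{\mathbf D}$. Clearly $\alpha_{\mathbf D},\beta_{\mathbf D}\le1+a$. The block matrix $\mathbf K=(\mathbf K_{ij})$ is singular, so $1\le\rho_*(\mathbf K-\mathbf I)\le a$. By Proposition 1,

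$$(1+a)^g\ge1+\frac{g(g+1)}2a\ge1+(2g-1)a\ge b.$$

All three terms in the denominator of (9) are thus at most $1+a$. Under the stated equality condition, $\alpha_{\mathbf D}=1+a$. ∎

### I. Proof of Theorem 4

Use the event in Appendix E with $s=1$ and $U=\Xi$. Now $\mathbf K_{\Xi\Xi}=\mathbf A_\Xi^{\rm H}\mathbf A_\Xi$ is Hermitian, so (13) gives $\|\mathbf A_\Xi\|^2\le h+1$. By duality, it also gives

$$\max_x\|\mathbf v_x\|\le2C_0\max_x\|(\mathbf K_{\Xi\Xi}\mathbf v)_x\|\quad\text{for all }\mathbf v.\tag{17}$$

The least-squares fit on $\Xi$ therefore differs from $\mathcal X$ by at most $2C_0\nu$ in every block.

Write $\operatorname{vec}(\mathcal N)=\mathbf n'+\mathbf n''$, where $\mathbf n'$ is its orthogonal projection onto $\operatorname{span}(\mathbf A_\Xi)$. By (5), all scores of $\mathbf n'$ are at most $\nu$. The scores of $\mathbf n''$ thus vanish on $\Xi$ and are at most $2\nu$ elsewhere.

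Suppose the selected set $W$ is a proper subset of $\Xi$. The residual is $\mathbf A_\Xi\mathbf v+\mathbf n''$, where $\mathbf v$ agrees on $\Xi\setminus W$ with the full least-squares fit. By (17), its largest score $e^*$ on $\Xi$ satisfies

$$e^*\ge\frac{\min_{x\in\Xi}\|\mathcal X_{[x]}\|_F-2C_0\nu}{2C_0}>\frac{4\nu}{\epsilon_0},$$

provided $C'\ge2C_0(1+4/\epsilon_0)$. By (14), every score outside $\Xi$ is at most $(1-\epsilon_0/2)e^*+2\nu<e^*$. The next selection is therefore in $\Xi\setminus W$. After $k$ iterations, the output is the least-squares fit on $\Xi$. ∎
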